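# Asymptotic Admissibility of Priors for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** *We decide which of the usual priors for a mixture of $k$ normal distributions in $R^m$ are admissible for second order Kullback–Leibler risk, for every $k\ge2$ and every $m$. The priors are proper, have Dirichlet$(\alpha)$ weights, and vanish to order $\beta\ge0$ where two components meet. Admissibility requires $\alpha\ge2$. Without repulsion, the prior is then admissible exactly when $m\ge4$ if the covariances are known, and exactly when $m\ge2$ if they are free. With a common unknown covariance the condition is $m\ge4$ for three or more components, but $m\ge7$ for two. In the remaining dimensions we find the exact order of repulsion that restores admissibility. When the conditions fail, another proper prior has smaller asymptotic risk at every point. A prior offered by Hartigan as admissible for a two component mixture turns out to be inadmissible.*

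## 1 Introduction

Independent observations have density $f_x$, where $x$ ranges over an open set $D\subset R^d$. Assume that $x\mapsto f_x$ is continuously differentiable into $L^1$, and that the information matrix $V^{-1}(x)$ is smooth and positive definite. Hartigan [Ha98], [Ha12], following Brown [Br79], describes an efficient estimator by a *decision function* $b:D\to R^d$. Its *asymptotic risk* is the coefficient of $n^{-2}$ in its Kullback–Leibler risk, taken relative to the uniform prior:

$$R(b)=\operatorname{div}(Vb)+\tfrac12 b'Vb. \tag{1}$$

A smooth positive prior density $p$ has decision function $b^p=\nabla\log p$, and we write $R(p)=R(b^p)$. For any $C^1$ vector field $v$,

$$R(b^p+v)-R(b^p)=p^{-1}\operatorname{div}(pVv)+\tfrac12v'Vv. \tag{2}$$

Call $p$ *admissible* if $v=0$ is the only field making (2) nonpositive throughout $D$. As in [Ha12], all statements concern the risk (1). The expansion behind (1) need not be uniform near the boundary of $D$, so even a proper prior may be inadmissible in this sense.

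Hartigan illustrates his boundary conditions with a normal mixture having two parameters. We ask whether the priors commonly used for normal mixtures are admissible.

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in R^m$ and $\Sigma$ positive definite, with the Euclidean distance. Let $\phi_\theta$ be the normal density and $\phi$ the standard one. For $k\ge2$ put

$$f_x=\sum_{i=1}^k w_i\phi_{\theta_i},\qquad w_i>0,\quad\sum w_i=1,\quad \theta_i\text{ distinct}.$$

We consider three models, in which the covariances are *known* ($\Sigma_i=I$), *common* ($\Sigma_i=\Sigma$, unknown), or *free*.

Distinct normal densities are linearly independent over the polynomials, since on a generic line one term of any relation dominates at infinity. The information is therefore positive definite. The set $D$ is connected, except that for $m=1$ with known or common variance it has $k!$ pieces, which are relabellings of one another.

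**Assumption A:** The prior is $p=\pi(\theta_1,\dots,\theta_k)\prod w_i^{\alpha-1}$ with $\alpha>0$. Here $\pi$ is a proper density for the unknown means and covariances, symmetric in the components and smooth where they are distinct. For some $\beta\ge0$, the ratio

$$\pi(\theta_1,\dots,\theta_k)\Big/\prod_{i<j}|\theta_i-\theta_j|^\beta$$

is bounded above and away from zero whenever all the $\theta_i$ are confined to a compact subset of $\Theta$.

Nothing beyond propriety is assumed about the tails. Independent components with a smooth positive density have $\beta=0$.

**Theorem 1:** *Under Assumption A, $p$ is admissible if and only if $\alpha\ge2$ and the following condition holds.*

| Covariances | Condition |
|---|---|
| known | $m+\beta\ge4$ |
| common, $k\ge3$ | $m+\beta\ge4$ |
| common, $k=2$ | $m+\beta\ge7$ |
| free | $m\ge2$ or $\beta\ge4$ |

*In every other case there is a smooth symmetric prior $p^*$, with $p\le p^*\le2p$, such that $R(p^*)<R(p)$ at every point of $D$.*

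Thus uniform weights are always inadmissible, and so are independent components on the line. Independent normal–inverse Wishart components with $\alpha\ge2$ are admissible in every dimension but the first. The moment prior of [FSR19] has $\beta=2$. With a common covariance and $\alpha\ge2$, it is admissible exactly when $m\ge2$ for $k\ge3$, and $m\ge5$ for $k=2$.

The principle that admissibility is the recurrence of a diffusion is due to Brown [Br71]. Komaki [Ko06] improves priors by functions superharmonic in the information metric. Tests for recurrence are surveyed in [Gr99], and compared for the normal location problem in [Ro26]. For mixtures, the only earlier calculation of asymptotic admissibility that I know is Hartigan's, discussed in Section 8. The Dirichlet exponent and repulsion have been studied for their effect when the true mixture has fewer than $k$ components [RM11], [PRD12], [FSR19]. Theorem 1 concerns the risk when it has exactly $k$.

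The difficult half is sufficiency, because the information has no closed form and degenerates in more complicated ways as more components meet [HN16]. We avoid inverting it. Sections 2 and 3 give two general tests, Section 4 proves necessity, and Sections 5–7 prove sufficiency. The letters $c,C$ denote positive constants that may change from line to line.

## 2 When is a proper prior admissible?

Let $p$ be proper, with measure $P$. A *boundary density* is an $L^1$ limit of densities $f_{x_n}$, where $x_n$ leaves every compact subset of $D$. Call a set $K\subset L^1$ *thin* if

$$P\{x:\operatorname{dist}_{L^1}(f_x,K)\le\varepsilon\}=O(\varepsilon^2\log(1/\varepsilon))\quad\text{as }\varepsilon\to0. \tag{3}$$

**Theorem 2:** *If $p$ is proper and countably many thin sets cover the boundary densities, then $p$ is admissible.*

**Proof:** Write $|\nabla u|_V^2=\nabla u'V\nabla u$ and $E(u)=\int|\nabla u|_V^2\,p$. Let $H$ be the Hilbert space of weakly differentiable functions with $\|u\|_H^2=E(u)+\int u^2p<\infty$.

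By Cauchy–Schwarz, $\|v'\nabla_x f_x\|_1\le(v'V^{-1}v)^{1/2}$ for each vector $v$. Hence, for any nonempty $K\subset L^1$, the function $\rho(x)=\operatorname{dist}_{L^1}(f_x,K)$ is locally Lipschitz, and

$$|\nabla\rho|_V\le1\quad\text{almost everywhere}. \tag{4}$$

Fix $\delta>0$. For thin $K$ and large $L$, define $F=0$ where $\rho\ge\exp(-e^L)$, $F=1$ where $\rho\le\exp(-e^{2L})$, and $F=L^{-1}\log\log(1/\rho)-1$ in between. By (3) and (4), the shell $e^{-n-1}<\rho\le e^{-n}$ contributes at most $C/(L^2n)$ to $E(F)$. Summing over $n\le e^{2L}$ gives $E(F)\le C/L$. Also $\int F^2p\to0$ as $L\to\infty$. For the $j$th set of the cover, choose such a function $F_j$ with $\|F_j\|_H\le\delta2^{-j}$.

Next take a dense sequence $z_1,z_2,\dots$ in $D$, and put $\rho_n(x)=\min_{i\le n}\|f_x-f_{z_i}\|_1$. These functions decrease to zero. They are bounded in $H$ by (4) and propriety, so they converge weakly to zero in $H$. By Mazur's lemma, finite convex combinations of them have arbitrarily small norm. Let $G_j$ be $2^j$ times such a combination, chosen so that $\|G_j\|_H\le\delta2^{-j}$. Since the $\rho_n$ decrease, the densities $f_x$ with $G_j(x)<1$ lie in finitely many $L^1$ balls of radius $2^{-j}$.

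Put $U=\sum_{j\ge1}(F_j+G_j)$. The set $\{f_x:U(x)<1\}$ is totally bounded in $L^1$. If a sequence in $\{U<1\}$ left every compact subset of $D$, a subsequence of its densities would converge to a boundary density. Some $F_j$ would then eventually equal $1$ along that subsequence, which is impossible. So $u=\max(1-U,0)$ has compact support in $D$, and $\|1-u\|_H\le2\delta$.

Suppose that (2) is nonpositive. Multiplying by $u^2p$ and integrating by parts gives

$$\tfrac12\int u^2(v'Vv)\,p\le2\int u(\nabla u'Vv)\,p .$$

By Cauchy–Schwarz, $\int u^2(v'Vv)p\le16E(u)\le64\delta^2$. As $\delta\to0$, $u\to1$ in $L^2(P)$, and therefore $v=0$. ∎

Logarithmic cutoffs like $F$ are standard [Gr99]. The construction of $G_j$ adapts an argument of Röckner and Schmuland [RS92] for the tightness of capacities. It is the reason that no tail condition is needed.

## 3 When can a prior be beaten?

The next test is the ray test of [Br71] and [Ha12], applied along curves.

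**Theorem 3:** *Let $D$ be connected, and let $S\subset R^{d-1}$ be an open box. Let $x(r,s)$ be a diffeomorphism of $(0,r_0)\times S$ onto an open subset of $D$, such that for each $s$ the point $x(r,s)$ leaves every compact subset of $D$ as $r\to0$. Suppose that*

$$(\partial_rx)'V^{-1}(\partial_rx)\le Cr^{2\sigma-2},\qquad p\,\Big|\det\frac{\partial x}{\partial(r,s)}\Big|\ge cr^{\nu-1}. \tag{5}$$

*If $\nu<2\sigma$, there is a smooth $h$ with $1\le h\le2$ and $R(ph)<R(p)$ throughout $D$.*

**Proof:** For Lipschitz $u$ of compact support, (5) gives $|\partial_ru|\le Cr^{\sigma-1}|\nabla u|_V$. Hence, for almost every $s$,

$$\sup_r u(x(r,s))^2\le C\int_0^{r_0}r^{2\sigma-\nu-1}dr\int_0^{r_0}|\nabla u|_V^2\,r^{\nu-1}dr .$$

The first integral is finite. Integrating over $s$ shows that $\int_Ou^2\le CE(u)$ for a fixed ball $O$. The Poincaré inequality on smooth connected subdomains containing $O$ extends this to

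$$\int_{D'}u^2\le C_{D'}E(u)\quad\text{for every }D'\subset\subset D. \tag{6}$$

Let $\psi\ge0$ be smooth with compact support. Exhaust $D$ by smooth bounded domains $D_n\subset\subset D$ containing this support, and solve

$$\operatorname{div}(pV\nabla h_n)=-\psi\ \text{ in }D_n,\qquad h_n=0\ \text{ on }\partial D_n .$$

By (6), $E(h_n)=\int\psi h_n\le CE(h_n)^{1/2}$. So $E(h_n)$ is bounded, and $h_n$ is locally bounded in $L^2$. By the maximum principle the $h_n$ are nonnegative, increase with $n$, and attain their maxima on the support of $\psi$. Interior elliptic estimates now show that they converge to a smooth, bounded, nonnegative solution $h_\psi$ on $D$.

Choose functions $\psi_j$ whose sets of positivity cover $D$. Put $h=1+\sum c_jh_{\psi_j}$, with $c_j>0$ so small that $h\le2$ and the series converges locally with all derivatives. Then $\operatorname{div}(pV\nabla h)<0$ everywhere, and (2) gives

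$$R(ph)-R(p)=\frac{\operatorname{div}(pV\nabla h)}{ph}-\frac{|\nabla h|_V^2}{2h^2}<0.\qquad∎$$

For a mixture, we may average $h$ over relabellings, or copy it from one piece of $D$ to the others. This preserves $\operatorname{div}(pV\nabla h)<0$, so the better prior can be taken symmetric.

## 4 Four routes to the boundary

Consider a pair of components $(1-q)\phi_\theta+q\phi_{\theta+(a,B)}$, where $\theta=(\mu,\Sigma)$. For $t\in R^m$ put

$$\gamma=q(1-q),\qquad\tau=1-2q,\qquad a_t=a't,\qquad B_t=t'Bt,\qquad\zeta=a_t+\tfrac12B_t .$$

The cumulant generating function of the pair is that of $\phi_\theta$ plus

$$\log(1-q+qe^\zeta)=q\zeta+\tfrac12\gamma\zeta^2+\tfrac16\gamma\tau\zeta^3+\tfrac1{48}\gamma(3\tau^2-1)\zeta^4+O(\zeta^5). \tag{7}$$

So the pair has mean $\mu+qa$ and covariance $\Sigma+qB+\gamma aa'$. Its third and fourth cumulants, as forms in $t$, are

$$\kappa_3=\gamma a_t(3B_t+\tau a_t^2),\qquad\kappa_4=\gamma\{3B_t^2+6\tau a_t^2B_t+\tfrac12(3\tau^2-1)a_t^4\}. \tag{8}$$

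These are polynomial identities, and they remain true for negative $q$.

In each route below, the weights and components are smooth functions of $(r,s)$ on a small closed box $[0,r_0]\times\bar S$. We choose the box so that all covariances have eigenvalues in $[0.9,1.1]$. Then

$$f_x(y)\ge ce^{-0.6|y|^2},\qquad|\partial_r^jf_x(y)|\le C_je^{-0.4|y|^2}.$$

Suppose that, for each $t$ and $s$, the moment generating function differs from its value at $r=0$ by $O(r^\sigma)$, where $\sigma$ is a positive integer. Then $\partial_r^jf_x=0$ at $r=0$ for $0<j<\sigma$. Taylor's theorem gives $|\partial_rf_x|\le Cr^{\sigma-1}e^{-0.4|y|^2}$, and so $\int(\partial_rf_x)^2/f_x\le Cr^{2\sigma-2}$. This is the first inequality in (5).

In each case $s$ consists of the quantities held fixed. Apart from the degeneration described, weights stay away from zero and components stay apart.

*A vanishing weight, in any model.* Take $w_1=r$. Hold fixed the components and the ratios of the other weights. Then $\sigma=1$ and $\nu=\alpha$, so Theorem 3 applies if $\alpha<2$.

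In the other three routes two components merge. We hold fixed the total weight and the mean of the pair, and all the other weights and components. Replacing $\mu$ by the mean of the pair, or $\Sigma$ by its covariance, is a change of variables with unit Jacobian.

*Known or common covariance.* Take $a=re$ with $e$ a unit vector. Hold fixed $e$, $q$ and $\Sigma$. By (7), $\sigma=2$. Polar coordinates and Assumption A give $\nu=m+\beta$. Theorem 3 applies if $m+\beta<4$.

*Common covariance, $k=2$.* Take $a=re$ and $\tau=rz$. Hold fixed $e$, $z$ and the covariance $\Sigma+\gamma aa'$ of the pair. The cubic term in (7) is now $O(r^4)$, so $\sigma=4$. The Jacobian gains a factor $r$, so $\nu=m+1+\beta$. Theorem 3 applies if $m+\beta<7$.

*Free variances, $m=1$.* Take $a=r$ and $B=-\tau r^2/3+zr^3$. Hold fixed $q$, $z$ and the variance of the pair. The terms of (7) of degree at least three in $t$ sum to

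$$\tfrac16\gamma a(3B+\tau a^2)t^3+O(r^4)=O(r^4),$$

so $\sigma=4$. The Jacobian is of order $r^3$, so $\nu=4+\beta$. Theorem 3 applies if $\beta<4$.

This proves necessity in Theorem 1, together with its last assertion. The orders of contact $2$ and $4$ are familiar from rates of estimation in overfitted mixtures [Ch95], [HN16]. The third route needs $k=2$, because any further component would reveal the change in $\Sigma$.

## 5 Separating the clusters

To apply Theorem 2 we must describe the mixtures that lie near a mixture with fewer components. For location mixtures, compare the local geometry in [GH14].

Put $\omega(y)=(1+|y|^2)^{m+5}$ and $\|A\|_+^2=\int A^2\omega$. By Cauchy–Schwarz,

$$\int(1+|y|)^5|A|\le C\|A\|_+,\qquad\int_Z|A|\le\|A\|_+\Big(\int_Z\omega^{-1}\Big)^{1/2}. \tag{9}$$

We use the curve selection lemma [Lo65] in the following form. Let a set be defined by finitely many inequalities between functions that are real analytic near a point of its closure. Then there is a real analytic arc that passes through this point at time $0$ and lies in the set for all small positive times.

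**Lemma 1:** *Let $J\subset\{1,\dots,n\}$. Let $Q\subset\Theta^n$ be a compact set on which $\theta_i\ne\theta_j$ whenever $i\in J$ and $j\notin J$. Then, for all real $c_i$ and all points of $Q$,*

$$\Big\|\sum_{i\in J}c_i\phi_{\theta_i}\Big\|_+\le C\Big\|\sum_{i=1}^nc_i\phi_{\theta_i}\Big\|_1 .$$

**Proof:** Call the two sums $A_J$ and $A$. Put $F=\|A_J\|_+^2$ and $G=\|A*\phi\|_2^2$. Both are explicit Gaussian integrals, analytic in $(c,\theta)$. Since $G\le C\|A\|_1^2$, it is enough to show that $F\le CG$.

Suppose not. By homogeneity and compactness, the set $\{(c,\theta,t):G<tF,\ t>0\}$ has a limit point $(c^0,\theta^0,0)$ with $\theta^0\in Q$. Curve selection gives an analytic arc $(c(s),\theta(s))$ from $(c^0,\theta^0)$, along which $F>0$ and $G/F\to0$ as $s\downarrow0$.

Group the indices according to the value of $\theta_i^0$, so that $J$ is a union of groups. The sum over each group is a smooth function of $s$ in the norm $\|\cdot\|_+$. Its Taylor coefficients at $0$ are polynomial multiples of the normal density belonging to that group. These coefficients do not all vanish, because the sums are analytic in $s$ for each $y$, and $F>0$.

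Let $N$ be the lowest order at which some group has a nonzero coefficient. Then $F=O(s^{2N})$. Also $A=s^NA_0+O(s^{N+1})$, where $A_0\ne0$ by independence over the polynomials. Fourier transformation shows that $A_0*\phi\ne0$. So $G\ge cs^{2N}$, a contradiction. ∎

Say that a sequence of components *escapes* if it leaves every compact subset of $\Theta$. Along a subsequence there are then sets $Z$ with

$$\int_Z\phi_\theta\to1,\qquad\int_Z\omega^{-1}\to0. \tag{10}$$

If the means or covariances are unbounded, take complements of slowly growing balls. Otherwise $\det\Sigma\to0$, and we take ellipsoids of vanishing volume. A union of such sets serves for several escaping components at once.

Now let $f_{x_n}$ converge to a boundary density. Pass to a subsequence along which the weights converge and each component converges or escapes. By (10) and $L^1$ convergence, $\int_Zf_{x_n}\to0$, so the escaping weights tend to zero. Since $x_n$ has no limit in $D$, either some weight tends to zero or two components have the same limit. Thus every boundary density is a mixture with fewer than $k$ components.

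Exhaust $\Theta$ by compact sets $\Theta_N$. Let $K_N$ consist of the mixtures $f^*=\sum_{l=1}^jW_l\phi_{\eta_l}$, $j<k$, that obey the covariance restriction of the model and satisfy

$$\eta_l\in\Theta_N,\qquad W_l\ge1/N,\qquad|\eta_l-\eta_{l'}|\ge1/N\quad(l\ne l').$$

The sets $K_N$ are compact in $L^1$ and cover the boundary densities. It remains to prove that each is thin. Fix $N$.

**Lemma 2:** *There are a constant $C$ and a compact set $\Theta'\subset\Theta$ with the following property. If $f^*\in K_N$ and $\|f_x-f^*\|_1\le\varepsilon$, with $\varepsilon$ sufficiently small, then at least one of these alternatives holds:*

*(i) Some weight $w_i$ is at most $C\varepsilon$.*

*(ii) All the $\theta_i$ lie in $\Theta'$, and the indices split into nonempty clusters $J_1,\dots,J_j$. The normalized mixture over $J_l$ has all its cumulants of order at most five within $C\varepsilon$ of those of $\phi_{\eta_l}$.*

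**Proof:** Choose $\delta\le1/(3N)$ so that the closed $\delta$-neighbourhood $\Theta'$ of $\Theta_N$ lies in $\Theta$.

Suppose first that every $\theta_i$ is within $\delta$ of some $\eta_l$, and define the clusters accordingly. Each of the finitely many assignments gives a compact set of configurations, so Lemma 1 yields

$$\Big\|\sum_{i\in J_l}w_i\phi_{\theta_i}-W_l\phi_{\eta_l}\Big\|_+\le C\varepsilon .$$

By (9), the moments of orders $0$ to $5$ agree within $C\varepsilon$. Since $W_l\ge1/N$, this gives (ii).

Otherwise some $\theta_i$ is more than $\delta$ from every $\eta_l$. We claim that then $w_i\le C\|f_x-f^*\|_1$. If not, there is a sequence of such configurations with $\varepsilon=\|f_x-f^*\|_1=o(w_i)$. We may assume that $i$ and $j$ are fixed, that the $\eta_l$ converge, and that each component of $f_x$ converges or escapes.

Write $f_x-f^*=A+X$, where $X\ge0$ collects the escaping terms. Lemma 1, with $J$ the set of all terms of $A$, gives $\|A\|_+\le C\|A\|_1$. By (9) and (10),

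$$\varepsilon\ge\int_Z(A+X)\ge(1-o(1))\|X\|_1-o(1)\|A\|_1 .$$

Since $\|A\|_1\le\varepsilon+\|X\|_1$, eventually $\|X\|_1\le2\varepsilon$ and $\|A\|_1\le3\varepsilon$.

If $\theta_i$ escapes, then $w_i\le2\varepsilon$. If it converges, let $J$ index the terms of $A$ having the same limit. No $\eta_l$ is among them, so their coefficients are positive. Apply Lemma 1 on a tail of the sequence together with its limit. It gives $w_i\le\|A_J\|_1\le C\varepsilon$. Either conclusion contradicts $\varepsilon=o(w_i)$. ∎

Assume from now on that $\alpha\ge2$. Alternative (i) has prior measure $O(\varepsilon^\alpha)=O(\varepsilon^2)$, because $\pi$ is proper.

For alternative (ii), fix the partition into clusters. Since $j<k$, some cluster has at least two members. Let $\lambda_n$ be the finite measure with density

$$\prod_{i=1}^n w_i\prod_{i<i'}|\theta_i-\theta_{i'}|^\beta$$

on $n$ weights summing to one and $n$ components in $\Theta'$. For known or common covariance, we integrate only over the weights and a bounded set of means.

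On $\Theta'$, the prior density is at most $C\prod w_i$ times the repulsion factors within clusters. Under a Dirichlet$(2,\dots,2)$ law, the relative weights in disjoint clusters are independent and again Dirichlet$(2,\dots,2)$. So the prior measure of any event determined by the normalized clusters is at most $C$ times its measure under $\prod_l\lambda_{|J_l|}$.

## 6 Known and common covariances

A cluster is now the convolution of $\Gamma=\sum w_i\delta_{\mu_i}$ with $N(0,\Sigma)$. Its covariance is $\Sigma+\operatorname{Cov}\Gamma$, and its higher cumulants $\kappa_3,\kappa_4,\kappa_5$ are those of $\Gamma$. We write $|\kappa_j|$ for the maximum absolute value of the form on the unit sphere.

**Lemma 3:** *Suppose that $m+\beta\ge4$.*

*(a) For $n\ge2$, $\ \lambda_n\{\operatorname{tr}\operatorname{Cov}\Gamma\le\varepsilon\}=O(\varepsilon^2\log(1/\varepsilon))$.*

*(b) $\lambda_2\{|\kappa_3|+|\kappa_4|\le\varepsilon\}$ is $O(\varepsilon)$. It is $O(\varepsilon^2)$ if $m+\beta\ge7$.*

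*(c) For $n\ge3$, $\ \lambda_n\{|\kappa_3|+|\kappa_4|+|\kappa_5|\le\varepsilon\}=O(\varepsilon^2)$.*

**Proof:** (a) By symmetry we may take $w_1\ge1/n$. Put $r=|\mu_2-\mu_1|$. Then

$$\operatorname{tr}\operatorname{Cov}\Gamma=\sum_{i<j}w_iw_j|\mu_i-\mu_j|^2\ge w_2r^2/n .$$

Integrating first over $w_2$ bounds the measure by

$$C\int_0^C\min(1,\varepsilon^2r^{-4})\,r^3dr=O(\varepsilon^2\log(1/\varepsilon)).$$

(b) Use (8) with $B=0$ and $r=|a|$. Where $|\tau|\ge\frac12$, the event forces $\gamma r^3\le C\varepsilon$. Where $|\tau|<\frac12$, it forces both $r^4\le C\varepsilon$ and $|\tau|r^3\le C\varepsilon$. Its measure is therefore at most

$$C\int_0^C\min(1,\varepsilon^2r^{-6})\,r^{m+\beta-1}dr+C\int_0^{C\varepsilon^{1/4}}\varepsilon r^{-3}\,r^{m+\beta-1}dr .$$

This is $O(\varepsilon^{5/4})$ when $m+\beta\ge4$, and $O(\varepsilon^2)$ when $m+\beta\ge7$.

(c) Let the total weight range over $[1,2]$, with density $\prod w_i$, and normalize the weights when forming $\Gamma$. This multiplies the measure by a constant, and it allows the weights to vary separately. Fix the weights and means with index greater than three.

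By compactness there are $c>0$ and finitely many unit vectors with this property: for any three vectors $v_1,v_2,v_3$, one of the unit vectors $e$ satisfies $|e'v_i|\ge c|v_i|$ for all $i$. So we may fix $e$, put $z_i=e'\mu_i$, and assume that $|z_i-z_j|\ge c|\mu_i-\mu_j|$ for $i,j\le3$.

Label the three points so that $|z_1-z_2|$ is the smallest gap. Divide the event into pieces on which the largest gap is comparable to $\Delta$ and the smallest to $s\Delta$, where $\Delta\le C$ and $s\le1$ are powers of two. The middle gap is also comparable to $\Delta$.

On one piece, integrate out the parts of $\mu_1,\mu_2,\mu_3$ orthogonal to $e$. The density of $(w_i,z_i)_{i\le3}$ is then at most

$$Cw_1w_2w_3(s\Delta^2)^{m-1+\beta}\le Cw_1w_2w_3\,s^3\Delta^6. \tag{11}$$

Direct integration bounds the measure of the piece by $Cs^4\Delta^8$.

For a second bound, change variables to $M_j=\sum_{i\le3}w_iz_i^j$, $0\le j\le5$. This map is one to one up to relabelling, since a signed measure on six points that annihilates all polynomials of degree at most five is zero. Its Jacobian is a confluent Vandermonde determinant, of absolute value

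$$w_1w_2w_3\prod_{i<j\le3}(z_i-z_j)^4\ge c\,w_1w_2w_3\,s^4\Delta^{12}. \tag{12}$$

The variables $M_0,M_1$ are bounded, and $0\le M_2-M_1^2/M_0\le C\Delta^2$. A cumulant of order $j$ is the moment of order $j$ plus a polynomial in lower moments. So each of $M_3,M_4,M_5$, given its predecessors, is confined to an interval of length $C\varepsilon$. The image of the piece thus has volume at most $C\Delta^2\varepsilon^3$. By (11) and (12), the piece has measure at most $C\varepsilon^3s^{-1}\Delta^{-4}$.

For fixed $s$, summing the two geometric series gives

$$\sum_\Delta\min(s^4\Delta^8,\ \varepsilon^3s^{-1}\Delta^{-4})\le C(s^4)^{1/3}(\varepsilon^3s^{-1})^{2/3}=C\varepsilon^2s^{2/3}.$$

The sum over $s$ is $O(\varepsilon^2)$. ∎

We now bound alternative (ii) of Lemma 2. In that alternative every cluster has $\kappa_3,\kappa_4,\kappa_5=O(\varepsilon)$.

For known covariance, every cluster also has $\operatorname{Cov}\Gamma=O(\varepsilon)$. Part (a) applies to any cluster with at least two members.

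For common covariance with $k=2$ and $m+\beta\ge7$, there is a single cluster, and (b) gives $O(\varepsilon^2)$.

For common covariance with $k\ge3$ and $m+\beta\ge4$, there are three possibilities.

- Some cluster has at least three members. Then (c) gives $O(\varepsilon^2)$.
- Two clusters are pairs. Then (b), applied to both, gives $O(\varepsilon^2)$.
- One cluster is a pair and the others are single components. A single component shows that $\Sigma$ is within $C\varepsilon$ of the common covariance in $f^*$. So the pair has $\operatorname{Cov}\Gamma=O(\varepsilon)$, and (a) applies.

In every case $K_N$ is thin. Theorem 2 gives sufficiency in the first three lines of Theorem 1.

## 7 Free covariances

With free covariances, a large cluster can imitate a single normal density to high order [HN16]. We avoid classifying these imitations by conditioning on all the components but one. What remains is a problem about two components, one of which has negative weight.

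**Lemma 4:** *Suppose that $m\ge2$ or $\beta\ge4$. For $n\ge2$, the cumulants of $g=\sum_{i\le n}w_i\phi_{\theta_i}$ satisfy*

$$\lambda_n\{|\kappa_3|+|\kappa_4|\le\varepsilon\}=O(\varepsilon^2\log(1/\varepsilon)).$$

**Proof:** Let $\eta\in\Theta$ consist of the mean and covariance of $g$. On the event, the moments of $g$ and $\phi_\eta$ agree within $C\varepsilon$ up to order four.

The map $\xi(\mu,\Sigma)=(\mu,\Sigma+\mu\mu')$ is bi-Lipschitz on bounded sets. Writing $\xi_i=\xi(\theta_i)$, we have $\xi(\eta)=\sum w_i\xi_i$. By symmetry, assume that $w_1$ is the largest weight and that $\xi_2$ is the farthest of the $\xi_i$ from $\xi_1$. Then

$$|\xi_2-\xi(\eta)|\ge|\xi_2-\xi_1|-\sum_iw_i|\xi_i-\xi_1|\ge w_1|\xi_2-\xi_1| .$$

Put $w=w_2$ and $(a,B)=\theta_2-\eta$. We have

$$w\le\tfrac12,\qquad|\theta_2-\theta_1|\le C|(a,B)|. \tag{13}$$

Write $g=w\phi_{\theta_2}+(1-w)g_0$. Fix the components and relative weights of $g_0$, and let $\mu_0,\Sigma_0$ be its mean and covariance. The remaining variables carry a measure at most $Cw|\theta_2-\theta_1|^\beta\,dw\,d\theta_2$. Moreover

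$$a=(1-w)(\mu_2-\mu_0),\qquad B=(1-w)\{\Sigma_2-\Sigma_0-w(\mu_2-\mu_0)(\mu_2-\mu_0)'\}.$$

For fixed $w$, the map $\theta_2\mapsto(a,B)$ is one to one, and its Jacobian is a fixed power of $1-w\ge\frac12$. By (13), the measure is at most

$$Cw\,|(a,B)|^\beta\,dw\,da\,dB \tag{14}$$

on a bounded set.

Put $q=-w/(1-w)$, so that $g_0=(1-q)g+q\phi_{\theta_2}$. Replacing $g$ by $\phi_\eta$ in this formula changes the first four moments by $O(\varepsilon)$. Hence the forms (8), evaluated at $(q,a,B)$, lie within $C\varepsilon$ of the third and fourth cumulants of $g_0$, which are fixed. Note that $|\gamma|=w/(1-w)^2\ge w$.

We claim that, for each $w$, the set of $(a,B)$ meeting this constraint satisfies

$$\int|(a,B)|^\beta\,da\,dB\le C\min(1,\varepsilon^2/w^2), \tag{15}$$

uniformly in $g_0$. The bound by a constant is immediate.

Suppose that $m\ge2$. A product of nonzero polynomials is nonzero, so by compactness and homogeneity the cubic form $a_tB_t$ has norm at least $c|a||B|$. For fixed $a$, the constraint on $\kappa_3$ therefore confines $B$ to a set of diameter at most $C\varepsilon/(w|a|)$. The space of symmetric matrices has dimension at least three. So the integral in (15) is at most

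$$C\int_0^C\min\Big(1,\frac{\varepsilon}{wr}\Big)^3r^{m-1}dr\le C\int_0^\infty\min\Big(1,\frac{\varepsilon}{wr}\Big)^3r\,dr\le\frac{C\varepsilon^2}{w^2}.$$

Suppose that $m=1$ and $\beta\ge4$. Differentiating (8) at $t=1$ gives

$$\frac{\partial(\kappa_3,\kappa_4)}{\partial(a,B)}=\gamma^2\{18(B+\tau a^2)^2-36\tau a^2B-6(3\tau^2-1)a^4\}=6\gamma^2(a^4+3B^2).$$

On a bounded set, $|(a,B)|^\beta\le C(a^4+3B^2)$. So the integrand in (15) is at most $C/w^2$ times this Jacobian. By Bézout's theorem, each value of $(\kappa_3,\kappa_4)$ has at most twelve preimages at which the Jacobian is nonzero. The permitted values lie in a square of area $C\varepsilon^2$, and the change of variables formula gives (15).

Finally, (14) and (15) bound the measure of the event by

$$C\int_0^{1/2}w\min(1,\varepsilon^2/w^2)\,dw=O(\varepsilon^2\log(1/\varepsilon)).\qquad∎$$

Apply Lemma 4 to any cluster with at least two members in alternative (ii). It shows that $K_N$ is thin, and Theorem 2 completes the proof of Theorem 1.

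## 8 Hartigan's mixture model

Section 11 of [Ha12] considers the mixture with mean zero

$$f_x(y)=\frac{x_2\phi(y+x_1)+x_1\phi(y-x_2)}{x_1+x_2},\qquad x_1,x_2>0 .$$

The prior $x_1x_2/(x_1+x_2)^2$ is offered there as admissible, after the necessary conditions have been checked along the two edges and at infinity. The corner $x_1=x_2=0$ imposes a further condition.

**Theorem 4:** *The prior $x_1x_2/(x_1+x_2)^2$ is inadmissible, and another prior has smaller risk at every point. The prior $x_1x_2G(x_1+x_2)$ is admissible whenever $G$ is smooth and positive on $[0,\infty)$ and $\int_0^\infty r^3G(r)\,dr<\infty$.*

**Proof:** Put $r=x_1+x_2$ and $q=x_1/r$, so that $dx=r\,dr\,dq$. The weights are $1-q$ and $q$, and the means are $-qr$ and $(1-q)r$. Letting $r\to0$ with $q$ fixed is the second route of Section 4, so $\sigma=2$. In these coordinates the first prior has density $rq(1-q)$, so $\nu=2<2\sigma$. Theorem 3 applies.

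The second prior is proper, with density $q(1-q)r^3G(r)$. The model is a closed submodel of the known variance model with $k=2$ and $m=1$, so the sets $K_N$ cover its boundary densities. By Lemma 2, a density within $\varepsilon$ of $K_N$ has either $\min(q,1-q)\le C\varepsilon$, or both $r\le C$ and $q(1-q)r^2\le C\varepsilon$. The first event has prior measure $O(\varepsilon^2)$. The second has measure $O(\varepsilon^2\log(1/\varepsilon))$, by the integral in Lemma 3(a). Theorem 2 applies. ∎

For example, $x_1x_2e^{-x_1-x_2}$ is admissible.
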